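\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ce}{C_{\mathrm{ent}}}
\newcommand{\Ck}{C_{\mathrm{key}}}
\newcommand{\nb}{\bar{n}}
\newcommand{\vt}{\vartheta}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}

\begin{document}

\title{A Kerr element at the midpoint asymptotically doubles the entanglement range\\ of a nondispersive optical fiber channel with weak thermal noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the single-mode (per-sample) fiber channel with Kerr nonlinearity and zero dispersion, treating loss and noise quantum mechanically. A linear fiber with attenuation $\alpha$ and thermal occupation $\nb$ distributes entanglement and secret key only up to the length $L_0=\alpha^{-1}\log(1+1/\nb)$. We prove that, for $\nb$ below an absolute constant, one lossless Kerr element at the midpoint extends this range to at least $2L_0-2\alpha^{-1}\log 5$. Its nonlinear phase per photon may have any value that is not a multiple of $2\pi$, however small. Even an ideal repeater at the midpoint cannot exceed $2L_0$. For weak noise, a lossy section of nonlinear fiber also doubles the range up to an additive constant, when this phase is either fixed or sufficiently small. For sufficiently weak nonzero nonlinearity, a long homogeneous fiber tolerates at least a constant times $(\alpha L)^2$ more noise than a linear one, and the fiber with ideal distributed amplification exceeds the linear noise limit by a fixed amount. The results establish positivity of the two-way assisted capacities. They do not give practical rates.
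\end{abstract}
\maketitle

%=====================================================================
\section{Introduction.}

The capacity of a linear channel with additive Gaussian noise was found by Shannon \cite{Shannon}:
\begin{equation}\label{Shannon}
C_{\mathrm{lin}}=\log(1+\mathrm{SNR}),
\end{equation}
where $\mathrm{SNR}=P/N$ is the ratio of the signal and noise powers. An optical fiber is nonlinear, and much work has gone into deciding what the Kerr effect does to this limit. The simplest model in which signal and noise interact is the per-sample channel with zero dispersion,
\begin{equation}\label{classical}
\partial_z\psi-i\gamma|\psi|^2\psi=\xi(z),\qquad 0\le z\le L,
\end{equation}
where $\xi$ is white noise of power $Q$ per unit length, so that $N=QL$. Its conditional probability density function (PDF) was obtained in Refs.~\cite{Mecozzi,Turitsyn}. At very large power its capacity grows as $\frac12\log\mathrm{SNR}$ \cite{Turitsyn,YK}, and Ref.~\cite{Terekhov} found a $\log\log P$ growth in the intermediate region $(\gamma L)^{-1}\ll P\ll(\gamma^2L^3Q)^{-1}$. Panarin, Reznichenko, and Terekhov \cite{PRT} calculated the next order in the noise power and found that the nonlinear part of the correction becomes positive at large power. Such a gain can never make up for the loss in the leading order, because Eq.~(\ref{Shannon}) remains an upper bound \cite{YKK,KDA}.

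Here we ask whether the interaction of signal and noise can make the same fiber strictly better than a linear one for some other task. We show that it can, for the distribution of entanglement and of secret key.

We measure power in photons per sample. The quantum version of Eq.~(\ref{classical}) is the channel $\Phi:\hat\rho(0)\mapsto\hat\rho(L)$ given by
\begin{equation}\label{master}
\partial_z\hat\rho=\frac{i\gamma(z)}{2}[\hat n^2,\hat\rho]+A\,\mathcal D[\hat a]\hat\rho+B\,\mathcal D[\hat a^\dagger]\hat\rho,
\qquad \kappa=\int_0^L\gamma(z)\,dz .
\end{equation}
Here $\hat n=\hat a^\dagger\hat a$, $\mathcal D[\hat o]\hat\rho=\hat o\hat\rho\hat o^\dagger-\frac12\{\hat o^\dagger\hat o,\hat\rho\}$, and $\gamma(z)\ge0$ is piecewise continuous. The number $\kappa$ is the nonlinear phase per photon. The choice $A=B=Q$ describes ideal distributed amplification and corresponds to Eq.~(\ref{classical}). The choice $A=\alpha(1+\nb)$, $B=\alpha\nb$ describes a \emph{lossy fiber} with attenuation $\alpha$ and thermal occupation $\nb>0$. By a \emph{Kerr element} we mean the unitary $e^{i\kappa\hat n^2/2}$.

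Let $\Ce$ and $\Ck$ be the largest numbers of Bell pairs and of secret bits per channel use that can be obtained with vanishing error and free two-way public communication \cite{PLOB}. One has $\Ce\le\Ck$, and both vanish for an entanglement-breaking channel. Our signals have finite mean photon number and can be sent as rarely as we like. Hence all our statements remain true under any positive constraint on the average power.

A \emph{linear channel} with transmissivity $\eta>0$ and $\nu\ge\max(0,\eta-1)$ added photons maps the coherent state $|X\rangle$ to the thermal state with $\nu$ photons displaced by $\sqrt\eta X$. We describe its noise by
\begin{equation}\label{x}
x=\nu(1+\nu-\eta)/\eta .
\end{equation}
For small $\eta$ and $\nu$ this is the excess noise referred to the input. The channel is entanglement breaking if and only if $x\ge1$ \cite{Holevo}, and otherwise $\Ce>0$ \cite{MLG}. For distributed amplification $x=N^2$. For the lossy fiber
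\begin{equation}\label{xfiber}
x=\nb(1+\nb)\,e^{\alpha L}(1-e^{-\alpha L})^2 ,
\end{equation}
and both capacities are exactly zero from the length
\begin{equation}\label{L0}
L_0=\alpha^{-1}\log(1+1/\nb)
\end{equation}
onward. For a nonlinear link, $x$ denotes the noise parameter of the same link with $\gamma=0$. The \emph{range} $L_*$ is the supremum of the lengths at which $\Ce>0$. All our bounds on $L_*$ also hold for the range of $\Ck$.

Our main result concerns a lossy linear fiber with one Kerr element at its midpoint. For $\nb$ below an absolute constant and for every $\kappa\notin2\pi\mathbb Z$,
\begin{equation}\label{main}
2L_0-\frac{2\log5}{\alpha}\le L_*\le 2L_0 .
\end{equation}
The element makes no measurement and needs no pump, memory, or classical signal. Nevertheless its range is within a constant of that of an ideal repeater in the same place. In particular, the range is discontinuous at $\kappa=0$. We prove related results for nonlinearity that is distributed together with the loss and the noise. They cover a nonlinear central section, a homogeneous lossy fiber, and the quantum version of Eq.~(\ref{classical}), under the restrictions stated in Corollaries~\ref{cor:section} and \ref{cor:hom} and Theorem~\ref{thm:amp}.

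Let us describe the closest earlier work. That a unitary placed between two channels can prevent entanglement breaking was noticed by De Pasquale and Giovannetti, and Gaussian examples followed \cite{amend}. Gaussian stations, however, cannot serve as repeaters in a lossy line \cite{Namiki}. Known ways to extend a line use heralding measurements \cite{relay} or specially designed error-correcting Hamiltonians \cite{Miatto}. Filippov and Ziman \cite{FZ} found non-Gaussian two-mode states that stay entangled under two equal linear channels with $x<1/2$. The same boundary appears in our Theorem~\ref{thm:lumped}, although no state is prepared at the midpoint. Ref.~\cite{Dehdashti} found that a Kerr-type deformation can raise the quantum capacity of a dephasing channel, which is a different model. In the lossy fiber itself, the quantum Kerr effect was analyzed as a source of irreversible phase noise \cite{Kunz}. We know of no earlier proof that it allows transmission beyond the limit $x=1$.

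In Sec.~II we calculate the conditional PDF exactly and find its limit for weak nonlinearity. In Sec.~III we express a sufficient condition for $\Ce>0$ through this PDF and select the signals. Section~IV treats one Kerr element and proves Eq.~(\ref{main}). Section~V treats distributed nonlinearity. Section~VI contains conclusions. The letter $C$ without a subscript denotes constants that may change from line to line.

%=====================================================================
\section{Calculation of the conditional PDF $P[Y|X]$}

For a coherent input and heterodyne detection the conditional PDF is $P[Y|X]=\pi^{-1}\langle Y|\Phi(|X\rangle\langle X|)|Y\rangle$. We work with the real-analytic function
\begin{equation}
W(X,Y)=\pi e^{|X|^2+|Y|^2}P[Y|X]=\langle e_Y|\Phi(|e_X\rangle\langle e_X|)|e_Y\rangle,\qquad |e_X\rangle=\sum_n\frac{X^n}{\sqrt{n!}}|n\rangle .
\end{equation}
For a linear channel
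\begin{equation}\label{linear}
W=c\,e^{p|X|^2+q|Y|^2+\tau(X\bar Y+\bar XY)},\qquad
c=\frac1{1+\nu},\quad p=1-\eta c,\quad q=\nu c,\quad \tau=\sqrt\eta\,c,
\end{equation}
and $x=pq/\tau^2$. For a Kerr element $W=|F(X\bar Y)|^2$, where
\begin{equation}\label{F}
F(z)=\sum_{n\ge0}e^{i\kappa n^2/2}\frac{z^n}{n!}
\end{equation}
is, up to a rotation of $z$, the function known as the deformed exponential.

\subsection{Kerr element between two linear channels}

Let a linear channel $\Phi_1$ be followed by a Kerr element and a linear channel $\Phi_2$, with $x_1,x_2>0$. Let $\xi,\xi'$ be independent standard complex Gaussian variables. By Eq.~(\ref{linear}), the operator $\Phi_1(|e_X\rangle\langle e_X|)$ equals $c_1e^{p_1|X|^2}\E|e_{X'}\rangle\langle e_{X'}|$ with $X'=\tau_1X+\sqrt{q_1}\,\xi$. Indeed, the two operators have the same expectations in all coherent states. Similarly, the adjoint of $\Phi_2$ maps $|e_Y\rangle\langle e_Y|$ to $c_2e^{q_2|Y|^2}\E|e_{Y'}\rangle\langle e_{Y'}|$ with $Y'=\tau_2Y+\sqrt{p_2}\,\xi'$. In the variables $a=\tau_1X/\sqrt{q_1}$ and $b=\tau_2Y/\sqrt{p_2}$ we obtain
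\begin{equation}\label{lumped}
W=c_1c_2\,e^{x_1|a|^2+x_2|b|^2}\,\E\big|F\big(g(a+\xi)(\bar b+\bar\xi')\big)\big|^2,\qquad g=\sqrt{q_1p_2}\le\sqrt{\nu_1}.
\end{equation}

\subsection{Distributed nonlinearity}

Let $A,B,\kappa>0$. Equation~(\ref{master}) can be solved separately for each phase harmonic \cite{exact}, as in the classical case \cite{Mecozzi,Turitsyn}. We need the solution in a probabilistic form. The master equation becomes
\begin{equation}
\partial_zW=\Big[-\frac{\Gamma}{2}(Y\partial_Y+\bar Y\partial_{\bar Y})+A\,\partial_Y\partial_{\bar Y}+B(|Y|^2-1)\Big]W,\qquad \Gamma=A+B-i\gamma(z)\,d,
\end{equation}
where $d=\bar Y\partial_{\bar Y}-Y\partial_Y$ commutes with all the other terms. On the harmonic with eigenvalue $d\in\mathbb Z$, a solution is the $d$th harmonic of the Gaussian (\ref{linear}), with coefficients that obey
\begin{equation}\label{riccati}
q'=B-\Gamma q+Aq^2,\qquad \tau'=(Aq-\Gamma/2)\tau,\qquad p'=A\tau^2,\qquad c'=(Aq-B)c ,
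\end{equation}
and $p=q=0$, $\tau=c=1$ at $z=0$. We write $q(d,z)$ for the solution, $q(d)$ for its value at $z=L$, and simply $q$ for $q(0)$. The other coefficients are denoted in the same way. We have
\begin{equation}\label{picard}
q(d,z)=\int_0^z e^{-(A+B)(z-z')+id\int_{z'}^z\gamma}\,\big[B+Aq(d,z')^2\big]\,dz' .
\end{equation}
Iteration of this equation from zero shows that $q(d,z)$ is the Fourier transform of a positive measure on $[0,\infty)$. Therefore
\[
\chi_0(d)=\exp\Big(A\int_0^L[q(d,z)-q(0,z)]\,dz\Big),\qquad \chi_1(d)=\frac{p(d)}{p},\qquad \chi_2(d)=\frac{q(d)}{q}
\]
are characteristic functions,
\begin{equation}
\chi_j(d)=\E\,e^{i\kappa d\vt_j},\qquad \vt_j\ge0,
\end{equation}
and $\tau(d)=\tau e^{i\kappa d/2}\chi_0(d)$, $c(d)=c\chi_0(d)$.

The laws of the $\vt_j$ depend on the nonlinearity only through the shape $\gamma(z)/\kappa$. Roughly, $\vt_1$ is the fraction of the nonlinearity traversed by a signal photon that is lost, and $\vt_2$ is the fraction traversed by a noise photon that is received. The variable $\vt_0$ accounts for noise photons created and lost inside the link. By monotone convergence, the moments $\E e^{t\vt_j}$ for $t\ge0$ are given by the same formulas with
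\begin{equation}\label{realGamma}
\Gamma=A+B-t\gamma(z)/\kappa ,
\end{equation}
as long as the solution of Eq.~(\ref{riccati}) stays finite.

Put $s=\tau X\bar Y$, $U=p|X|^2$, and $V=q|Y|^2$, so that $UV=x|s|^2$. Summing the harmonics gives
\begin{align}
W&=c\,\E\,Z(se^{i\kappa\vt_0},\bar se^{-i\kappa\vt_0},U,V),\label{W}\\
Z(s,\tilde s,U,V)&=\sum_{r,r'\ge0}\frac{s^r\tilde s^{r'}}{r!\,r'!}\,e^{i\kappa(r^2-r'^2)/2}\,\chi_0(d)^{r+r'}e^{U\chi_1(d)+V\chi_2(d)},\qquad d=r-r'.\label{Z}
\end{align}
This is the solution defined by the usual expansion of Eq.~(\ref{master}) in the number of jumps. To see this, note that its Taylor coefficients are bounded in modulus by those at $\gamma=0$. For $\gamma=0$ that expansion has positive terms and converges to Eq.~(\ref{linear}). Hence the remainder of the expansion tends to zero for every $\gamma$.

We shall also use an equivalent form. Let $\Xi$ be the sum of a Poisson number, with mean $U$, of independent copies of $\kappa\vt_1$ and a Poisson number, with mean $V$, of independent copies of $\kappa\vt_2$. Then
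\begin{equation}\label{core}
W=c\,e^{U+V}\,\E\,W_0(se^{i\Xi}),\qquad W_0(s)=\E\,Z(se^{i\kappa\vt_0},\bar se^{-i\kappa\vt_0},0,0).
\end{equation}

\subsection{Limit of weak nonlinearity}

The sum (\ref{Z}) is the partition function of a gas with four kinds of particles. Their activities are $s,\tilde s,U,V$, their charges are $\sigma=1,-1,0,0$, and they carry marks $\vt$ distributed as $\vt_0,\vt_0,\vt_1,\vt_2$. Put $m=|\sigma|/2+\vt$. A configuration has the weight
\[
\exp\Big(i\kappa\sum_j\sigma_j\sum_km_k\Big)=\prod_je^{i\kappa\sigma_jm_j}\prod_{j<k}e^{i\kappa(\sigma_jm_k+\sigma_km_j)} .
\]
Let $\mu$ be the one-particle measure, that is, the activity times the law of the mark.

\begin{lemma}\label{lem:tree}
Consider a sequence of links with $\kappa\to0$. Suppose that the $\vt_j$ converge in law and that $\E e^{3\beta\vt_j}$ is bounded, for some $\beta>0$. Let $\rho,R>0$ satisfy, for the limiting laws,
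\begin{equation}\label{KP}
\rho e^\beta\,\E\big[(1+2\vt_0)e^{2\beta\vt_0}\big]+R\,\E\big[\vt_1e^{2\beta\vt_1}+\vt_2e^{2\beta\vt_2}\big]<\beta .
\end{equation}
Then, locally uniformly on the polydisc $|s|,|\tilde s|<\rho$, $|U|,|V|<R$, the function $\kappa\log Z(s/\kappa,\tilde s/\kappa,U/\kappa,V/\kappa)$ converges to
\begin{equation}\label{S}
S=\sum_{n\ge1}\frac1{n!}\int d\mu^{n}\sum_{\text{trees on }\{1,\dots,n\}}\ \prod_{\text{edges }jk}i(\sigma_jm_k+\sigma_km_j),
\end{equation}
and $|s\partial_sS|,|\tilde s\partial_{\tilde s}S|\le\beta$. The average over $\vt_0$ in Eq.~(\ref{W}) multiplies $Z$ by a factor that converges to $\E e^{\vt_0D}$, where $D=i(s\partial_s-\tilde s\partial_{\tilde s})S$.
\end{lemma}

\begin{proof}
We use Theorem 1 of Ref.~\cite{Ueltschi}, which states the following. Let $Z=\sum_n\frac1{n!}\int d\mu'^{\,n}\prod_{j<k}(1+f_{jk})$, where $\mu'$ is a complex measure, $f$ is symmetric, and $|1+f|\le1$. Suppose that a function $w\ge0$ satisfies $\int|f_{jk}|e^{w_k}d|\mu'|_k\le w_j$ and $\int e^wd|\mu'|<\infty$. Then $Z=\exp\sum_n\int\varphi_n\,d\mu'^{\,n}$, where $n!\varphi_n$ is the sum of $\prod f_{jk}$ over connected graphs on $n$ vertices. Moreover, with the first particle held fixed, $\sum_nn\int|\varphi_n|\,d|\mu'|^{n-1}\le e^{w_1}$.

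We take $\mu'=\kappa^{-1}e^{i\kappa\sigma m}\mu$, $f_{jk}=e^{i\kappa(\sigma_jm_k+\sigma_km_j)}-1$, and $w=\beta(|\sigma|+2\vt)$. Since
\[
|f_{jk}|\le\kappa\big(\mathbf 1\{\sigma_j=\sigma_k\ne0\}+|\sigma_j|\vt_k+|\sigma_k|\vt_j\big),
\]
the hypothesis follows from Eq.~(\ref{KP}) far enough along the sequence. Thus $\kappa\log Z$ is holomorphic and uniformly bounded, and its derivatives $s\partial_s$ and $\tilde s\partial_{\tilde s}$ are bounded by $\beta$. In each Taylor coefficient, a connected graph other than a tree carries an extra power of $\kappa$. The coefficients therefore converge to those of $S$, and Vitali's theorem gives the convergence of the functions. Finally, rotation by $\kappa\vt_0$ changes $\log Z$ by at most $2\beta\vt_0$, and the change tends to $\vt_0D$. The last claim follows by uniform integrability.
\end{proof}

%=====================================================================
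\section{Condition for positive capacity and choice of the signals}

\subsection{Condition in terms of the conditional PDF}

The next lemma is a form of the moment criteria for entanglement \cite{moments}.

\begin{lemma}\label{lem:test}
Let $\mathcal P=\sum_{j=1}^k P_j(\partial_X)R_j(\partial_Y)$ with polynomials $P_j,R_j$, and let $\bar{\mathcal P}$ be the complex conjugate operator. Suppose that $\mathcal P\bar{\mathcal P}W<0$ at some point. Then $\Phi$ is not entanglement breaking, and if $k=2$, then $\Ce>0$. In particular, if $\Ce=0$, then $\log W$ is subharmonic along every holomorphic curve $(X(\zeta),Y(\zeta))$ on which $W>0$.
\end{lemma}

\begin{proof}
At the given point put $|u_j\rangle=P_j(\partial_X)|e_X\rangle$ and $|v_j\rangle=R_j(\partial_Y)|e_Y\rangle$. The sender prepares a state proportional to $\sum_j|j\rangle|u_j\rangle$ and transmits the second system. The receiver applies a filter proportional to $\sum_j|j\rangle\langle v_j|$ and announces whether it succeeded. In the resulting state the expectation of the swap operator is a positive multiple of
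\[
\sum_{j,l}\langle v_l|\Phi(|u_j\rangle\langle u_l|)|v_j\rangle=\mathcal P\bar{\mathcal P}W<0 .
\]
This is impossible for a separable state. For $k=2$ it means that the fidelity with the singlet exceeds $1/2$. Recurrence followed by hashing distills such states at a positive rate \cite{BDSW}.

The operator $\mathcal P=\lambda_0+\partial$ with $\partial=\lambda_1\partial_X+\lambda_2\partial_Y$ has $k=2$. If $\Ce=0$, minimization over $\lambda_0$ gives $W\partial\bar\partial W\ge|\partial W|^2$, that is, $\partial\bar\partial\log W\ge0$.
\end{proof}

The hypothesis of the lemma, with the same $k$, is unaffected by translations and rescalings of $X$ and $Y$. It is also unaffected when $W$ is multiplied by $|e^{\ell}|^2$, where $\ell(X,Y)$ is a complex affine function.

\subsection{Zeros of the function $F$}

We shall place the signals near a zero of $F$. The use of zeros of a coherent-state amplitude to detect nonclassical behavior goes back to Refs.~\cite{zeros}. We need a zero whose neighborhood is controlled uniformly in $\kappa$.

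\begin{lemma}\label{lem:zero}
There is an absolute constant $C$ with the following property. For each $\kappa\notin2\pi\mathbb Z$, the function $F$ has a simple zero $z_0$, with $r=|z_0|\ge\log2$, such that
\[
H(\zeta)=\mathrm{const}\cdot e^{-\sqrt r\zeta}\,F\big(z_0(1+\zeta/\sqrt r)\big),\qquad H'(0)=1,
\]
satisfies
\begin{equation}\label{Hbound}
|H(\zeta)|\le C\exp\big(C\min\{|\zeta|^2,\sqrt r|\zeta|\}\big),\qquad\zeta\in\mathbb C .
\end{equation}
\end{lemma}

\begin{proof}
We have $|F(z)|\le e^{|z|}$. If $F$ had no zeros, Hadamard's theorem would give $F=e^{\lambda z}$. Comparing the coefficients of $z$ and $z^2$ would then give $e^{i\kappa}=1$. So $F$ has a zero. The identity $F'(z)=e^{i\kappa/2}F(e^{i\kappa}z)$ shows that rotating a multiple zero by $\kappa$ gives a zero of multiplicity smaller by one. Hence $F$ has a simple zero. The bound $r\ge\log2$ follows from $|F(z)-1|\le e^{|z|}-1$.

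Adding $2\pi$ to $\kappa$ replaces $F(z)$ by $F(-z)$, and changing the sign of $\kappa$ conjugates the coefficients. We may therefore take $0<\kappa\le\pi$. It is enough to show that every sequence of values of $\kappa$ has a subsequence along which $C$ can be kept bounded. If the subsequence has a nonzero limit, this follows from the continuity of a simple zero in $\kappa$ and from $|F(z)|\le e^{|z|}$.

Now let $\kappa\to0$. Put $n_0=\lceil\kappa^{-2}\rceil$ and $z_1=n_0e^{-i\kappa n_0}$. Let $\pi_j$ be the probability that a Poisson variable with mean $n_0$ equals $n_0+j$. Then
\begin{equation}\label{Psi}
F(z_1e^{\kappa\omega})=\sqrt\kappa\,e^{n_0+\kappa n_0\omega-i\kappa n_0^2/2}\,\Psi(\omega),\qquad
\Psi(\omega)=\kappa^{-1/2}\sum_j\pi_j\,e^{i\kappa j^2/2+\kappa\omega j}.
\end{equation}
Let $\pi_j'=\kappa(2\pi)^{-1/2}e^{-\kappa^2j^2/2}$. Stirling's formula gives $\sum_j|\pi_j-\pi_j'|\le C\kappa$. For $|\omega|\le2/\kappa$, by H\"older's inequality, replacing $\pi_j$ with $\pi_j'$ changes $\Psi$ by at most
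\[
\kappa^{-1/2}(C\kappa)^{3/4}\Big(\sum_j(\pi_j+\pi_j')e^{4\kappa|\omega j|}\Big)^{1/4}\le C\kappa^{1/4}e^{C|\omega|^2}.
\]
After this replacement, Poisson summation turns $\Psi$ into
\[
\frac{e^{\kappa\omega^2/[2(\kappa-i)]}}{\sqrt{\kappa-i}}\sum_{k\in\mathbb Z}\exp\frac{-2\pi^2k^2(1+i/\kappa)+2\pi k\omega(1-i\kappa)}{1+\kappa^2}.
\]
Hence $|\Psi(\omega)|\le Ce^{C|\omega|^2}$ for $|\omega|\le2/\kappa$. Along a subsequence, $\Psi$ converges locally uniformly to $e^{i\pi/4}\sum_k\mathfrak q^{k^2}e^{2\pi k\omega}$ with $|\mathfrak q|=e^{-2\pi^2}$. By Jacobi's triple product, this theta function has a simple zero where $e^{2\pi\omega}=-\mathfrak q$. By Hurwitz's theorem, $\Psi$ has a zero $\omega_0=O(1)$ at which $|\Psi'|$ is bounded below.

Take $z_0=z_1e^{\kappa\omega_0}$. Then $r=n_0+\kappa n_0\re\omega_0+O(1)$, so $r-n_0=O(\sqrt r)$ and $\kappa\sqrt r\to1$. For $|\zeta|\le\sqrt r/2$, the function $H$ is a bounded multiple of
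\[
\Psi\big(\omega_0+\kappa^{-1}\log(1+\zeta/\sqrt r)\big)\,\exp\big(n_0\log(1+\zeta/\sqrt r)-\sqrt r\zeta\big),
\]
whose modulus is at most $Ce^{C|\zeta|^2}$. For $|\zeta|>\sqrt r/2$, the same normalization and the bound $|F(z)|\le e^{|z|}$ give $|H|\le C\kappa^{-1/2}e^{2\sqrt r|\zeta|}\le Ce^{3\sqrt r|\zeta|}$.
\end{proof}

For small $\kappa$ the chosen zero has $r\approx\kappa^{-2}$. At this power, shot noise spreads the nonlinear phase over the whole circle. It corresponds to the upper end $(\gamma^2L^3Q)^{-1}$ of the intermediate power region of Refs.~\cite{Terekhov,PRT}, with one photon of noise.

%=====================================================================
\section{Capacity of a link with one Kerr element}

\begin{theorem}\label{thm:lumped}
Let $x_1,x_2>0$ and $x_1+x_2<1$. There is $\nu_*=\nu_*(x_1,x_2)>0$ with the following property. Let $\Phi_1,\Phi_2$ be linear channels with these noise parameters and with $\nu_1\le\nu_*$. Place between them a Kerr element with any $\kappa\notin2\pi\mathbb Z$. Then the composite channel is not entanglement breaking. If moreover
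\begin{equation}\label{region}
x_1+x_2+\sqrt{8x_1x_2}<1,
\end{equation}
then $\Ce>0$.
\end{theorem}

Without the element, two strongly attenuating channels compose to $x\approx x_1+x_2/\eta_1$. The large factor $1/\eta_1$ is absent from the conditions of the theorem.

\begin{proof}
Take the zero from Lemma~\ref{lem:zero}. A phase rotation of the input rotates the argument of $F$ in Eq.~(\ref{lumped}), so we may assume $z_0=r$. Fix $\lambda_1,\lambda_2>0$ with $\lambda_1^2+\lambda_2^2=1$, and put
\[
a_0=\sqrt{\frac{r\lambda_2}{g\lambda_1}},\qquad b_0=\sqrt{\frac{r\lambda_1}{g\lambda_2}} .
\]
Then $g(a_0+a)(b_0+\bar b)=r(1+\zeta/\sqrt r)$, where
\[
\zeta=\zeta_1+\zeta_2,\qquad \zeta_1=\sqrt{\frac g{\lambda_1\lambda_2}}\,(\lambda_1a+\lambda_2\bar b),\qquad\zeta_2=\frac{ga\bar b}{\sqrt r}.
\]
Consequently
\[
F\big(g(a_0+a)(b_0+\bar b)\big)=\mathrm{const}\cdot e^{gb_0a+ga_0\bar b}\,G_g(a,\bar b),\qquad G_g=\sqrt{\frac{\lambda_1\lambda_2}{g}}\;e^{ga\bar b}H(\zeta).
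\]
By Cauchy's estimate, $|H(\zeta)-\zeta|$ is at most $C|\zeta|^2$ times the exponential in Eq.~(\ref{Hbound}). Also,
\[
\min\{|\zeta|^2,\sqrt r|\zeta|\}\le4|\zeta_1|^2+2\sqrt r|\zeta_2|\le Cg(|a|^2+|b|^2).
\]
With $G_0=\lambda_1a+\lambda_2\bar b$ we therefore have
\begin{equation}\label{Gerror}
|G_g-G_0|\le C\sqrt g\,(1+|a|^2+|b|^2)^2e^{Cg(|a|^2+|b|^2)},
\end{equation}
where $C$ depends only on $\lambda_1,\lambda_2$.

The exponential in front of $G_g$ only shifts the Gaussian average in Eq.~(\ref{lumped}). Indeed, for real $t$,
\[
\E\big[|e^{t(a+\xi)}|^2f(a+\xi)\big]=e^{t^2}|e^{ta}|^2\,\E f(a+t+\xi).
\]
Thus $W$ at the point $(a_0-gb_0+a,\ b_0-ga_0+b)$ equals $|e^{\ell(a,b)}|^2w_g(a,b)$, where $\ell$ is affine and
\[
w_g(a,b)=e^{x_1|a|^2+x_2|b|^2}\,\E|G_g(a+\xi,\bar b+\bar\xi')|^2 .
\]
Each derivative of $w_g$ at the origin is an integral of $|G_g|^2$ against a polynomial times the standard Gaussian. By Eq.~(\ref{Gerror}) it converges as $g\to0$, uniformly in $\kappa$, to the same derivative of
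\begin{equation}
w_0=e^{x_1|a|^2+x_2|b|^2}\big[1+\lambda_1^2|a|^2+\lambda_2^2|b|^2+\lambda_1\lambda_2(ab+\bar a\bar b)\big].
\end{equation}
Since $g\le\sqrt{\nu_1}$, it remains to satisfy the hypothesis of Lemma~\ref{lem:test} for $w_0$ at the origin.

Suppose first that Eq.~(\ref{region}) holds. The operator $\mathcal P=1-t\,\partial_a\partial_b$ has $k=2$, and for real $t$
\[
\mathcal P\bar{\mathcal P}w_0(0)=1-2t\lambda_1\lambda_2+t^2(x_1x_2+x_1\lambda_2^2+x_2\lambda_1^2).
\]
This is negative for some $t$ exactly when $(\lambda_1^2-x_1)(\lambda_2^2-x_2)>2x_1x_2$. For $\lambda_j^2=x_j+(1-x_1-x_2)/2$, that inequality is Eq.~(\ref{region}).

If only $x_1+x_2<1$ is known, take $\lambda_j^2=x_j/(x_1+x_2)$ and
\[
\mathcal P=\sum_{n<k}\frac{(-t)^n(\partial_a\partial_b)^n}{n!\,(x_1x_2)^{n/2}},\qquad0<t<1 .
\]
As $k\to\infty$, the value $\mathcal P\bar{\mathcal P}w_0(0)$ tends to
\[
\sum_{n\ge0}\Big[t^{2n}+\frac{2nt^{2n}-2(n+1)t^{2n+1}}{x_1+x_2}\Big]=\frac1{1-t^2}\Big[1-\frac{2t}{(1+t)(x_1+x_2)}\Big].
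\]
This is negative for $t$ close to 1, so a finite $k$ suffices.
\end{proof}

The function $G_0$ is the amplitude of one photon shared between two modes. Thus, after the filtering at the two ends, the passive element acts as a source of a shared photon at the midpoint. This explains why the boundary $x_1=x_2=1/2$ agrees with Ref.~\cite{FZ}.

\begin{corollary}\label{cor:main}
There is an absolute constant $\nb_0>0$ such that the bounds (\ref{main}) hold for a lossy linear fiber with a Kerr element at its midpoint, for all $\nb\le\nb_0$ and all $\kappa\notin2\pi\mathbb Z$. The upper bound holds for any device at the midpoint.
\end{corollary}

\begin{proof}
By Eq.~(\ref{xfiber}), a fiber of length $L'\le L_0$ has $x\le e^{-\alpha(L_0-L')}$. The length at which $x=1/5$ is therefore at least $L_0-\alpha^{-1}\log5$. The values $x_1=x_2=1/5$ satisfy Eq.~(\ref{region}), and $\nu_1\le\nb$. This gives the lower bound with $\nb_0=\nu_*(1/5,1/5)$. If $L\ge2L_0$, the first half is entanglement breaking. The sender then remains separable from everything beyond it, whatever operations and public communication are used.
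\end{proof}

For an attenuation of $0.2$~dB/km, the two bounds in Eq.~(\ref{main}) differ by about $70$~km, however large $L_0$ is. We have not evaluated $\nb_0$.

%=====================================================================
\section{Capacity for distributed nonlinearity}

\subsection{General condition}

When loss and noise act inside the nonlinear medium, they produce phase noise. We measure it by
\begin{equation}\label{v}
v=\E\big[\vt_0e^{11\vt_0}\big]+\E\big[\vt_1^2e^{11\vt_1}\big]+\E\big[\vt_2^2e^{11\vt_2}\big].
\end{equation}
For a given shape $\gamma(z)/\kappa$, this number does not depend on $\kappa$. The next theorem shows that the linear condition $x<1$ can be replaced by a condition on $xv$.

\begin{theorem}\label{thm:dist}
Consider the channel (\ref{master}) with $x\ge1$.

(i) For each compact set of positive numbers $\kappa\notin2\pi\mathbb Z$ there is $\varepsilon>0$ such that $\Ce>0$ whenever $\kappa$ lies in this set and $xv\le\varepsilon$.

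(ii) There is an absolute constant $\varepsilon_0>0$, and for each $\bar x\ge1$ a number $\kappa_0(\bar x)>0$, such that $\Ce>0$ whenever $xv\le\varepsilon_0$, $x\le\bar x$, and $0<\kappa\le\kappa_0(\bar x)$.
\end{theorem}

In both parts we use the curve $X=X_0e^{\zeta/2}$, $Y=Y_0e^{-\zeta/2}$, $\zeta=u+i\theta$. For any $s_0\neq0$ we can choose $X_0,Y_0$ so that on this curve
\begin{equation}\label{curve}
s=s_0e^{i\theta},\qquad U=Me^u,\qquad V=Me^{-u},\qquad M=\sqrt x\,|s_0| .
\end{equation}
By Lemma~\ref{lem:test}, it is enough to show that $\log W$ is not subharmonic in $\zeta$.

\begin{proof}[Proof of (i)]
Let $z_0$ be a simple zero of $F$. By compactness we may assume that $|z_0|$ and $|F'(z_0)|$ are bounded above and below. Take $|s_0|=|z_0|$, $|u|\le1$, and $xv\le1$. Since $|\chi_0(d)^{r+r'+1}-1|\le\kappa|d|(r+r'+1)v$, we have $W_0(s)=|F(s)|^2+O(v)$ on the circle $|s|=|z_0|$. The variance of $\Xi$ is $O(\sqrt x\,v)$, and its mean $\phi(u)$ obeys $|\phi(u)-\phi(0)|\le C\sqrt{xv}\,|u|$. Choose $s_0=z_0e^{-i\phi(0)}$. Expanding Eq.~(\ref{core}) about the mean of $\Xi$ gives
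\[
W=c\,e^{2M\cosh u}\Big[\big|F\big(z_0e^{i(\theta+\phi(u)-\phi(0))}\big)\big|^2+O(\sqrt x\,v)\Big].
\]
Put $h=h_0x^{-1/4}$. On the disc $|\zeta-2ih|\le h$, for small $h_0$ and small $xv/h_0^2$, this becomes
\[
\log W=\mathrm{const}+2\log\theta+O\big(h_0+\sqrt{xv}+xv/h_0^2\big).
\]
The mean of $2\log\theta$ over the boundary of the disc, minus its value at the center, equals $2\log[(2+\sqrt3)/4]<0$. We choose first $h_0$ and then $\varepsilon$ small. The mean value inequality for $\log W$ then fails.
\end{proof}

\begin{proof}[Proof of (ii)]
Suppose that a sequence of links has $\Ce=0$, $\kappa\to0$, $1\le x\le\bar x$, and $x\to x_\infty$. Suppose also that $xv\le\varepsilon_0$. Pass to a subsequence along which the $\vt_j$ converge in law, and let $v$ now refer to the limiting laws. Put $\delta=\delta_0/\sqrt{x_\infty}$. We choose the absolute constant $\delta_0$ small, and then $\varepsilon_0$ much smaller than $\delta_0^2$, so that $v\ll\delta^2$.

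\emph{Step 1: the function $W_0$.} Lemma~\ref{lem:tree} applies with $\beta=1-\delta$, $\rho=\beta e^{-\beta}(1-Cv)$, and a small $R$. Set $U=V=0$ and $T_+=is\partial_sS$, $T_-=-i\tilde s\partial_{\tilde s}S$, so that $D=T_++T_-$. These are sums over rooted trees. Removing the root in Eq.~(\ref{S}) gives
\[
T_+=is\exp\big[T_++\Omega(D)+(T_+-T_-)\Omega'(D)\big],\qquad\Omega(D)=\log\E e^{D\vt_0}.
\]
For $\tilde s=\bar s$ we have $T_-=\bar T_+$. Writing $T=T_+$, we get
\begin{equation}\label{T}
T=is\,e^{T+\omega(T)},\qquad|T|\le\beta ,
\end{equation}
where the smooth function $\omega$ and its real gradient are $O(v)$ on the unit disc. For $|s|<\rho$ the right-hand side has Lipschitz constant less than 1 on $|T|\le\beta$. Hence the solution is unique.

Put $T_*=1-2\delta e^{-i\pi/8}$, and define $s_*$ so that $T_*$ solves Eq.~(\ref{T}). Then $|T_*|<\beta$, and
\[
\log|es_*|=-\sqrt2\,\delta^2+O(\delta^3+v)<-\tfrac12\delta^2+O(\delta^3+v)=\log(e\rho).
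\]
So $s_*$ lies in the admissible disc. By Lemma~\ref{lem:tree}, $W_0(s_*e^{i\theta}/\kappa)=\exp\{[f(\theta)+o(1)]/\kappa\}$ uniformly in $\theta$, where $f(\theta)=S(s_*e^{i\theta},\bar s_*e^{-i\theta},0,0)$. We have $f'=2\re T$. Differentiating Eq.~(\ref{T}) gives
\[
f''=-2\,\im\frac1{1-T}+O(v/\delta^2).
\]
Therefore
\begin{equation}\label{fbounds}
|f'|\le2,\qquad|f''|\le K:=3/\delta,\qquad f''(0)=-\frac{\sin(\pi/8)}{\delta}+O(1)\le-\frac1{3\delta}.
\end{equation}

\emph{Step 2: the average over $\Xi$.} Take $s_0=s_*/\kappa$ in Eq.~(\ref{curve}), and put $M_0=\kappa M=\sqrt x\,|s_*|$. The definition of $\Xi$ gives
\[
\Lambda(u,t):=\kappa\log\E e^{t\Xi/\kappa}=M_0e^u(\E e^{t\vt_1}-1)+M_0e^{-u}(\E e^{t\vt_2}-1).
\]
For $|u|\le1$ and $|t|\le10$ we have $|\Lambda|\le M_0$ and $0\le K\Lambda_{tt}\le C\varepsilon_0/\delta_0\le1/2$. Hence the equations
\[
y=\Lambda_t(u,t),\qquad t=f'(\theta+y)
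\]
have a unique solution with $|t|\le2$.

Tilt the law of $\Xi$ by $e^{t\Xi/\kappa}$. Its mean is then $y$. By Eq.~(\ref{fbounds}), the remainder $f(\theta+\Xi)-f(\theta+y)-t(\Xi-y)$ has modulus at most $\phi(|\Xi-y|)$, where $\phi(w)=\min\{Kw^2/2,4w\}$. Chernoff's bound with parameter $\min\{Kw,8\}/\kappa$ shows that the tilted probability of $|\Xi-y|>w$ is at most $2e^{-3\phi(w)/(2\kappa)}$. So the tilted mean of $e^{\phi/\kappa}$ is at most 5. By Jensen's inequality, the tilted mean of $e^{-\phi/\kappa}$ is at least $1/5$. It follows from Eq.~(\ref{core}) that $\kappa\log(W/c)$ converges uniformly for $|u|\le1$ to
\[
\Sigma(u,\theta)=2M_0\cosh u+\Lambda(u,t)-ty+f(\theta+y),
\]
where $M_0$ and $\Lambda$ now take their limiting values.

\emph{Step 3: the Laplacian.} This expression is stationary in $t$ and $y$. Thus $\Sigma_\theta=t$ and $\Sigma_u=2M_0\sinh u+\Lambda_u$. Also $t_\theta=f''/(1-\Lambda_{tt}f'')$, $t_u=t_\theta\Lambda_{tu}$, and $\Lambda_{uu}=\Lambda$. Therefore
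\[
\Sigma_{uu}+\Sigma_{\theta\theta}=2M_0\cosh u+\Lambda+\frac{f''\,(1+\Lambda_{tu}^2)}{1-\Lambda_{tt}f''}.
\]
Take $u=0$ and $\theta=-\Lambda_t(0,f'(0))$, so that $\theta+y=0$. The right-hand side is then at most $3\sqrt{x_\infty}-2/(9\delta)$, which is negative for small $\delta_0$. A locally uniform limit of subharmonic functions is subharmonic, so this contradicts Lemma~\ref{lem:test}.
\end{proof}

\subsection{Lossy fiber}

\begin{corollary}\label{cor:section}
Let a lossy fiber have a constant Kerr coefficient in a central section of length $l$, and none elsewhere. The section has the same $\alpha$ and $\nb$ as the rest of the fiber. Fix $\alpha l$. Then $L_*\le2L_0+l$. For all sufficiently small $\nb$,
\[
L_*\ge2L_0-C/\alpha
\]
in each of the following cases:

(i) $\kappa>0$ is fixed and is not a multiple of $2\pi$, with $C=C(\kappa,\alpha l)$;

(ii) $\kappa>0$ is sufficiently small for the given $\nb$, with $C=C(\alpha l)$.
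\end{corollary}

\begin{proof}
For $L\ge2L_0+l$ the first linear part is entanglement breaking, which gives the upper bound.

Now let $L_0\le L\le2L_0$. Let $q_t$ denote the solution of Eqs.~(\ref{riccati}) and (\ref{realGamma}), and put $\Delta=q_{12}-q_0\ge0$. For small $\nb$, the function $2\nb\exp(12\int_0^z\gamma/\kappa)$ is a supersolution for $t=12$. So $\Delta\le C\nb$ everywhere. Before the section $\Delta=0$. After it,
\[
\Delta'=[A(q_{12}+q_0)-A-B]\Delta\le-\alpha(1-C\nb)\Delta .
\]
Since $\nb\alpha L\to0$, we obtain $\Delta(L)\le C\nb e^{-\alpha L/2}$ and $A\int\Delta\,dz\le C\nb$. At the end of the fiber $q\ge\nb/2$ and $p\ge1/2$. Hence
\[
\E e^{12\vt_2}-1\le Ce^{-\alpha L/2},\qquad\E e^{12\vt_0}-1\le C\nb .
\]
The integrand $A\tau^2$ of $p$ does not depend on $t$ before the section, and from the start of the section on it is at most $C\alpha e^{-\alpha z}$. So $\E e^{12\vt_1}-1\le Ce^{-\alpha L/2}$ as well. Altogether $v\le C(e^{-\alpha L/2}+\nb)$, and Eq.~(\ref{xfiber}) gives
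\[
xv\le C\big(\nb e^{\alpha L/2}+\nb^2e^{\alpha L}\big).
\]
For $L=2L_0-C'/\alpha$ the right-hand side is at most $Ce^{-C'/2}$. We take $C'$ large and apply Theorem~\ref{thm:dist}.
\end{proof}

\begin{corollary}\label{cor:hom}
Consider a lossy fiber with a constant Kerr coefficient.

(i) There is an absolute constant $\varepsilon_1>0$ such that, if $1\le x\le\varepsilon_1(\alpha L)^2$, then $\Ce>0$ for all sufficiently small $\kappa>0$.

(ii) For each $\bar x$, if $\alpha L$ is sufficiently large and $1\le x\le\bar x$, then $\Ce>0$ for every $\kappa\in(0,\pi]$.
\end{corollary}

\begin{proof}
In both cases $\alpha L$ is large and $\nb\le3(\alpha L)^2e^{-\alpha L}$ is small. For $t=\alpha L/2$ we have $\Gamma\ge\alpha/2$, and the constant $4\nb$ is a supersolution for $q_t$. It follows that $\tau^2\le e^{-\alpha z/4}$, and
\[
\E e^{t\vt_1}\le10,\qquad\E e^{t\vt_2}\le10,\qquad\E e^{t\vt_0}\le e^{5\nb\alpha L}.
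\]
Hence $v\le C/(\alpha L)^2$. Part (i) follows from Theorem~\ref{thm:dist}(ii). For part (ii), use Theorem~\ref{thm:dist}(ii) for $\kappa\le\kappa_0(\bar x)$ and Theorem~\ref{thm:dist}(i) on $[\kappa_0(\bar x),\pi]$.
\end{proof}

Thus no bound on the tolerable excess noise holds uniformly over homogeneous Kerr fibers, although the bound is $1$ for all linear ones.

\subsection{Fiber with ideal distributed amplification}

We return to the channel (\ref{classical}) in its quantum form. Here $v$ is not small, but the linear limit $N=1$ is still exceeded.

\begin{theorem}\label{thm:amp}
Let $A=B=Q$ and let $\gamma$ be constant. There are absolute constants $\delta_1,\kappa_1>0$ such that $\Ce>0$ whenever $1\le QL\le1+\delta_1$ and $0<\gamma L\le\kappa_1$.
\end{theorem}

\begin{proof}
Otherwise there is a sequence with $\Ce=0$, $\kappa\to0$, and $QL\to1$. By continuity of the solution of Eq.~(\ref{riccati}), the moments $\E e^{t\vt_j}$ converge for small $|t|$. So Lemma~\ref{lem:tree} applies on a small polydisc. The factor $\E e^{\vt_0D}$ is nonzero near the origin, and $x\to1$. Rescale $X$ and $Y$ by $(\kappa p)^{-1/2}$ and $(\kappa q)^{-1/2}$, and call the new variables $a$ and $b$. Lemma~\ref{lem:test} then shows that
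\[
S(a\bar b,\bar ab,|a|^2,|b|^2)
\]
is subharmonic along complex lines near $a=b=0$.

We need the limiting means of the $\vt_j$. At $QL=1$ put $y=1+z/L$. For $t=0$ we have $q=1-1/y$ and $\tau=1/y$. Differentiating Eq.~(\ref{riccati}) in $t$ at $t=0$ gives
\[
\partial_tq=\frac y3-\frac12+\frac1{6y^2},\qquad\partial_t(\tau^2)=\frac13-\frac1{3y^3}.
\]
Hence $\E\vt_0=1/12$ and $\E\vt_1=\E\vt_2=5/12$. The terms $n=1,2$ of Eq.~(\ref{S}) are
\[
S=|a+b|^2+i(a\bar b-\bar ab)\Big[\tfrac7{12}(a\bar b+\bar ab)+\tfrac5{12}(|a|^2+|b|^2)\Big]+\dots,
\]
and the omitted terms have degree at least six.

Consider the line $a=w+\zeta$, $b=w-\zeta$ with $w>0$. The first term is constant on it. The second equals $\frac43w|\zeta|^2\,\im\zeta$ plus a harmonic function. At $\zeta=-iw$ the Laplacian of $S$ is therefore $-\frac{32}3w^2+O(w^4)$. This is negative for small $w$, which is a contradiction.
\end{proof}

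%=====================================================================
\section{Conclusion}

The Kerr effect cannot raise the Shannon capacity of the channel (\ref{classical}) above that of the linear channel. We have shown that the corresponding statement is false for entanglement and secret key: nonlinearity makes these capacities positive where a linear fiber has exactly zero. For weak thermal noise, one Kerr element at the midpoint doubles the range up to an additive constant that does not depend on $\kappa\notin2\pi\mathbb Z$, and no device at that point can do better. The gain persists when the nonlinear medium is itself lossy and noisy, under the condition on $xv$ in Theorem~\ref{thm:dist}. All these results follow from the conditional PDF for coherent input and heterodyne detection.

The results have three limitations. First, they concern the single-mode model without dispersion. Second, the protocols keep very rare outcomes and need more power as $\kappa$ decreases. We have proved only that their rates are positive, and we expect these rates to be far too small for applications. Third, we have a matching upper bound only when the nonlinearity is confined to the middle of the link. We have not determined whether the condition $x_1+x_2<1$ is necessary for a Kerr element at high loss, or whether some other profile $\gamma(z)$ can more than double the range.

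\begin{thebibliography}{99}
\bibitem{Shannon} C. E. Shannon, Bell Syst. Tech. J. \textbf{27}, 379 (1948).
\bibitem{Mecozzi} A. Mecozzi, J. Lightwave Technol. \textbf{12}, 1993 (1994).
\bibitem{Turitsyn} K. S. Turitsyn, S. A. Derevyanko, I. V. Yurkevich, and S. K. Turitsyn, Phys. Rev. Lett. \textbf{91}, 203901 (2003).
\bibitem{YK} M. I. Yousefi and F. R. Kschischang, IEEE Trans. Inf. Theory \textbf{57}, 7522 (2011).
\bibitem{Terekhov} I. S. Terekhov, A. V. Reznichenko, Ya. A. Kharkov, and S. K. Turitsyn, arXiv:1508.05774.
\bibitem{PRT} A. A. Panarin, A. V. Reznichenko, and I. S. Terekhov, arXiv:1610.00906.
\bibitem{YKK} M. I. Yousefi, G. Kramer, and F. R. Kschischang, arXiv:1502.06455.
\bibitem{KDA} K. Keykhosravi, G. Durisi, and E. Agrell, arXiv:1708.03102.
\bibitem{PLOB} S. Pirandola, R. Laurenza, C. Ottaviani, and L. Banchi, Nat. Commun. \textbf{8}, 15043 (2017).
\bibitem{Holevo} A. S. Holevo, Probl. Inf. Transm. \textbf{44}, 171 (2008).
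\bibitem{MLG} F. A. Mele, L. Lami, and V. Giovannetti, arXiv:2303.12867.
\bibitem{amend} A. De Pasquale and V. Giovannetti, Phys. Rev. A \textbf{86}, 052302 (2012); A. De Pasquale, A. Mari, A. Porzio, and V. Giovannetti, Phys. Rev. A \textbf{87}, 062307 (2013).
\bibitem{Namiki} R. Namiki, O. Gittsovich, S. Guha, and N. L\"utkenhaus, Phys. Rev. A \textbf{90}, 062316 (2014).
\bibitem{relay} B. C. Jacobs, T. B. Pittman, and J. D. Franson, Phys. Rev. A \textbf{66}, 052307 (2002).
\bibitem{Miatto} F. M. Miatto, M. Epping, and N. L\"utkenhaus, Quantum \textbf{2}, 75 (2018).
\bibitem{FZ} S. N. Filippov and M. Ziman, Phys. Rev. A \textbf{90}, 010301(R) (2014).
\bibitem{Dehdashti} S. Dehdashti, J. N\"otzel, and P. van Loock, arXiv:2211.09012.
\bibitem{Kunz} L. Kunz, M. G. A. Paris, and K. Banaszek, arXiv:1707.09196.
\bibitem{exact} D. J. Daniel and G. J. Milburn, Phys. Rev. A \textbf{39}, 4628 (1989); V. Pe\v{r}inov\'a and A. Luk\v{s}, Phys. Rev. A \textbf{41}, 414 (1990).
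\bibitem{Ueltschi} D. Ueltschi, Moscow Math. J. \textbf{4}, 511 (2004).
\bibitem{moments} E. Shchukin and W. Vogel, Phys. Rev. Lett. \textbf{95}, 230502 (2005); M. Hillery and M. S. Zubairy, Phys. Rev. Lett. \textbf{96}, 050503 (2006).
\bibitem{BDSW} C. H. Bennett, D. P. DiVincenzo, J. A. Smolin, and W. K. Wootters, Phys. Rev. A \textbf{54}, 3824 (1996).
\bibitem{zeros} R. L. Hudson, Rep. Math. Phys. \textbf{6}, 249 (1974); N. L\"utkenhaus and S. M. Barnett, Phys. Rev. A \textbf{51}, 3340 (1995).
\end{thebibliography}

\end{document}
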